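\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\Vert#1\Vert_\infty}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A note on the hardness of conditions between constant rank and partial calmness in bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
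\maketitle

\begin{abstract}
Bilevel optimization problems whose lower level is linear in the follower's variable need not be partially calm. Mehlitz, Minchenko, and Zemkoho proved that they are partially calm if the solution mapping is inner semicontinuous and exponentially many matrices have constant rank. We show that every condition lying between this criterion and partial calmness is coNP-hard to verify. This is so even with two leader variables, a constant constraint matrix, and a single-valued Lipschitzian solution mapping, and at the unique global minimizer. For affine lower level data, a linear upper level objective, and polyhedral upper level constraints, we also determine the complexity of partial calmness itself. It is decidable in polynomial time for one leader variable, coNP-complete for each larger fixed number of leader variables, and complete for the universal theory of the reals in general.
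\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C31, 90C60

\section{Introduction}\label{sec:introduction}

This note deals with the bilevel optimization problem
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}\{F(x,y)\,|\,x\in X,\ y\in S(x)\}
\end{equation}
in which the leader picks $x\in\R^n$ and the follower solves a linear program in $y\in\R^m$ with $q$ constraints:
\begin{equation}\label{eq:lower_level}
	S(x):=\argmin_y\{c(x)^\top y\,|\,A(x)+B(x)y\leq 0\}.
\end{equation}
We write $\Gamma(x)$ for the feasible set and $\varphi(x)$ for the optimal value of this program, and we call
\[
	\psi(x,y):=c(x)^\top y-\varphi(x)
\]
the gap. Following \cite{YZ}, problem \eqref{eq:BPP} is \emph{partially calm} at a local minimizer if, for some $\kappa>0$, this point also minimizes $F+\kappa\psi$ locally subject to $x\in X$ and $y\in\Gamma(x)$. Many optimality conditions and algorithms for \eqref{eq:BPP} rest on this property, so one would like to recognize it from the data.

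If $c$ and $B$ are constant, partial calmness is automatic, see \cite{YZ} and \cite[Theorem~4.1]{MMZ}. The same was claimed for the general model \eqref{eq:lower_level} in \cite{DZ}, and this was disproved in \cite{MMZ}. As a substitute, \cite[Theorem~4.6]{MMZ} offers a sufficient condition: $S$ is inner semicontinuous, and every subfamily of the gradients of the follower's objective and active constraints has locally constant rank. The rank assumption was later relaxed to a constant positive linear dependence assumption in \cite{MM}. Both criteria involve exponentially many index sets, and neither is necessary. It is natural to ask for a criterion which is at least as general and can be checked efficiently, or for a similar list of tests which characterizes partial calmness.

We show that, under standard complexity assumptions, neither exists. Our results concern problems with rational data in which $c$, $A$, and $B$ are affine, $F$ is linear, and $X$ is a polyhedron.
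\begin{itemize}
\item Every condition which follows from the assumptions of \cite[Theorem~4.6]{MMZ} and implies partial calmness is coNP-hard to verify. This holds for $n=2$, constant $B$, and coefficients in $\{0,\pm1,\pm2\}$ (Corollary~\ref{cor:sandwich}).
\item If $n$ is part of the input, every condition between the R-regularity constraint qualification of \cite{MMZ} and partial calmness is hard for the universal theory of the reals (Corollary~\ref{cor:real_sandwich}).
\item Both bounds are attained by partial calmness itself, which is coNP-complete for each fixed $n\geq2$ and $\forall\R$-complete in general. For $n=1$, it can be decided by solving three linear programs of polynomial size (Theorem~\ref{thm:classification}), although all sufficient conditions from \cite{MMZ} remain coNP-hard (Theorem~\ref{thm:scalar}).
\end{itemize}

To the best of our knowledge, the complexity of partial calmness has not been determined before. Checking local optimality in linear bilevel optimization is hard by \cite{VSJ}, but this is not the source of our lower bounds: in the instances behind the first two items, the reference point is always the unique global minimizer. Other related verification problems are the choice of a big-$M$, see \cite{KLPS}, and error bounds for linear systems, see \cite{WTY}. Detecting a vanishing maximal minor of a matrix is NP-hard by \cite{Kha}, so hardness of the rank condition alone is to be expected. What we need in addition is that any failure of the rank condition in our instances destroys partial calmness.

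Our first reduction lets one parameter steer a linear program through exponentially many bases, a phenomenon known from \cite{Mur}. The closest construction is that of \cite{SC}, where a linear follower extracts the digits of a single leader variable in order to prove NP-hardness of global bilevel optimization. Rapidly decreasing weights, and auxiliary variables which remove large coefficients, are used there as well.

We fix notation in Section~\ref{sec:notation} and introduce the conditions of interest in Section~\ref{sec:conditions}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the matching upper bounds. Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:notation}

Distances are measured in the maximum norm. For a matrix $M$, we denote by $M_J$ the submatrix formed by the rows with index in $J$. The symbols $\dom$ and $\gph$ stand for the domain and the graph of a set-valued mapping. We put $f(x,y):=c(x)^\top y$ and $g(x,y):=A(x)+B(x)y$.

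The class $\exists\R$ consists of the decision problems which reduce in polynomial time to deciding an existential first-order sentence over the reals, and $\forall\R$ consists of their complements. One has $\mathrm{NP}\subset\exists\R$, and the inclusion is believed to be strict. We use the following facts.
\begin{itemize}
\item[(F1)] A \emph{partition} of positive integers $a_1,\ldots,a_N$ is a vector $\sigma\in\{-1,1\}^N$ with $\sum_i\sigma_ia_i=0$. Deciding whether one exists is NP-complete. So is deciding whether a graph has a cut with more than $k$ edges, see \cite{GJ}.
\item[(F2)] Deciding whether integer polynomials of degree at most two have a common zero $\xi$ in the Euclidean unit ball is $\exists\R$-complete, see \cite[Lemma~3.9]{Sch}. Homogenizing with a variable $\xi_0$ and adding the form $\Vert\xi\Vert_2^2+\eta^2-\xi_0^2$, we see that it is $\exists\R$-hard to decide whether integer quadratic forms have a nontrivial common real zero.
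\item[(F3)] There is a constant $C$ such that each existential formula of length $L$, with one free variable and polynomials of degree at most three, is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have at most $2^{L^C}$ bits. Sentences with a fixed number of variables and densely encoded polynomials can be decided in polynomial time. For both statements, see \cite[Chapter~14]{BPR}.
\item[(F4)] Each nonzero root $\xi$ of a nonzero integer polynomial with coefficients of modulus at most $H$ satisfies Cauchy's bounds $1/(H+1)<|\xi|<H+1$.
\end{itemize}

\section{Partial calmness and its sufficient conditions}\label{sec:conditions}

An \emph{instance} is a problem \eqref{eq:BPP} in which $c$, $A$, $B$, and $F$ are polynomial with integer coefficients, $X$ is given by linear inequalities with integer coefficients, the origin is feasible, and $F(0,0)=0$. Rational data and a rational feasible reference point can be brought into this form by translation and scaling. We call an instance \emph{affine} if $c$, $A$, and $B$ are affine and $F$ is linear. We call it \emph{benign} if the origin is its unique global minimizer and $S$ is single-valued and Lipschitz continuous on a neighbourhood of $0$.

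Let us recall the conditions studied in \cite{MMZ}, stated at the origin. We use the residual
\[
	R(x,y):=\max\{0,\psi(x,y),g_1(x,y),\ldots,g_q(x,y)\}.
\]

\begin{definition}\label{def:conditions}
An instance satisfies
\begin{itemize}
\item[(i)] PC (partial calmness) if there is $\kappa>0$ such that $F(x,y)+\kappa\psi(x,y)\geq0$ for all $(x,y)\in\gph\Gamma$ near the origin with $x\in X$;
\item[(ii)] UWSM (uniformly weak sharp minimum) if there is $\alpha>0$ such that $\alpha\dist(y,S(x))\leq\psi(x,y)$ for all $(x,y)\in\gph\Gamma$, and LUWSMC if this is only required near the origin;
\item[(iii)] RRCQ (R-regularity constraint qualification) if there is $\kappa>0$ such that $\dist(y,S(x))\leq\kappa R(x,y)$ for all $(x,y)$ near the origin with $x\in\dom S$;
\item[(iv)] CR (constant rank) if, with $I:=\{i\,|\,g_i(0,0)=0\}$ and
\[
	\mathcal B(x):=\begin{bmatrix}c(x)^\top\\ B(x)_I\end{bmatrix},
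\]
the rank of $\mathcal B(x)_J$ is constant near $x=0$ for each index set $J$.
\end{itemize}
\end{definition}

In this form, PC includes local optimality of the origin. For benign instances, Theorem~4.6 and Lemmas~3.4 and~3.5 of \cite{MMZ} give
\begin{equation}\label{eq:chain}
	\text{CR}\Longrightarrow\text{RRCQ}\Longrightarrow\text{LUWSMC}\Longrightarrow\text{PC},
	\qquad
	\text{UWSM}\Longrightarrow\text{LUWSMC}.
\end{equation}
All implications but the first remain true whenever $0$ is an interior point of $\dom S$. In every instance constructed below, $\varphi$ is finite and continuous near $0$.

We will remove large coefficients and nonlinear terms by means of additional follower variables. Let $\ell(x,y)$ be an integer polynomial which is affine in $y$ and vanishes at the origin. An \emph{extension} of a given instance by $s=\ell(x,y)$ is an instance with the same set $X$, follower variables $(y,s)\in\R^m\times\R$, objectives $\hat F$ and $\hat f$, and lower level constraints
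\[
	\hat g(x,y,s)\leq0,\qquad \pm\bigl(s-\ell(x,y)\bigr)\leq0,
\]
such that substituting $\ell(x,y)$ for $s$ turns $\hat F$, $\hat f$, and $\hat g$ into $F$, $f$, and $g$.

\begin{lemma}\label{lem:extension}
Consider an instance and an extension of it by $s=\ell(x,y)$.
\begin{itemize}
\item[(a)] Being benign, PC, LUWSMC, and RRCQ each hold for the extension if and only if they hold for the original instance. If $\nabla_y\ell$ is bounded on $\dom\Gamma$, the same is true for UWSM.
\item[(b)] Suppose that those of the functions $\hat f,\hat g_1,\ldots,\hat g_q$ which involve $s$, if any, coincide up to sign, and that the coefficient of $s$ in them is constant. Then CR passes to the extension.
\end{itemize}
\end{lemma}
\begin{proof}
The map $y\mapsto(y,\ell(x,y))$ is a bijection between the two lower level feasible sets which preserves both objectives. Hence it preserves the gap and maps $S(x)$ onto the new solution set $\hat S(x)$. For all $y$ and $s$, we obtain
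\[
	\dist(y,S(x))\leq\dist((y,s),\hat S(x))
	\leq|s-\ell(x,y)|+\bigl(1+\Vert\nabla_y\ell(x,y)\Vert_1\bigr)\dist(y,S(x)).
\]
The new residual $\hat R$ satisfies $\hat R(x,y,\ell(x,y))=R(x,y)$ and $|s-\ell(x,y)|\leq\hat R(x,y,s)$. As the data are locally Lipschitz continuous, $R(x,y)$ is thus bounded by a constant multiple of $\hat R(x,y,s)$ near the origin. These observations prove (a).

For (b), we list the rows of the new matrix $\mathcal B$ up to sign. There are rows $(b,0)$, where $b$ is an old row, there is the row $(-\nabla_y\ell,1)$, and there is at most one further row $(\tilde b,\gamma)$. In the latter, $\gamma\neq0$ is constant and $b^*:=\tilde b+\gamma\nabla_y\ell$ is an old row. Consider a family made up of rows $(b,0)$, $b\in\mathcal J$, and of $k$ of the two special rows. Its rank is $\rank\mathcal J+k$ for $k\leq1$ and $\rank(\mathcal J\cup\{b^*\})+1$ for $k=2$. Each of these numbers is constant near $x=0$.
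\end{proof}

\section{Lower bounds for sufficient conditions}\label{sec:lower}

Our main result produces instances which satisfy either all conditions in \eqref{eq:chain} or none of them.

\begin{theorem}\label{thm:gap}
From positive integers $a_1,\ldots,a_N$, one can compute in polynomial time a benign affine instance with $n=2$, $X=\R^2$, constant $B$, and all coefficients in $\{0,\pm1,\pm2\}$ which has the following properties.
\begin{itemize}
\item[(i)] If there is no partition, then CR and UWSM hold.
\item[(ii)] If there is a partition, then there is a vector $(x^\circ,y^\circ)$ such that
\[
	(rx^\circ,ry^\circ)\in\gph\Gamma,\qquad F(rx^\circ,ry^\circ)\leq-r,\qquad\psi(rx^\circ,ry^\circ)\leq r^2
\]
for all $r\in(0,1/2]$. In particular, PC fails.
\end{itemize}
\end{theorem}

In the construction, the follower computes a weighted median of $N$ points twice. The leader can place any subset of these points to the left of zero and the others to the right. A partition therefore allows her to create a whole interval of medians. The follower breaks this tie by a term which vanishes at the origin, and the leader would gain if the two medians differed.

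\begin{proof}
Put $\bar a:=\sum_ia_i$. We may assume that $N\geq2$ and that
\begin{equation}\label{eq:prefix}
	a_1+\dots+a_k\neq\bar a/2\qquad(k=1,\ldots,N).
\end{equation}
Indeed, an input with $N=1$ can be replaced by $(1,2)$, and one violating \eqref{eq:prefix} by $(1,2,1)$.

\emph{Step 1: an instance with large coefficients.}
The leader's variable is $x=(r,t)$. The follower's variable is $y=(z,u,v,u',v')$ with $z,v,v'\in\R^N$ and $u,u'\in\R$, so that $m=3N+2$. We abbreviate
\[
	z_0:=t,\qquad p_i:=2z_{i-1}-r\quad(i=1,\ldots,N),\qquad W:=3^m(N+2\bar a).
\]
The lower level constraints are $-1\leq2r\leq1$ and
\begin{equation}\label{eq:constraints}
	z_i\geq\pm p_i,\qquad v_i\geq\pm(u-p_i),\qquad v_i'\geq\pm(u'-p_i)\qquad(i=1,\ldots,N).
\end{equation}
Thus $B$ is constant and $\dom\Gamma=[-1/2,1/2]\times\R$. The cost vector is $c(x):=\bar c+rd$, where
\[
	\bar c^\top y:=\sum_{i=1}^NW^{N+1-i}z_i+\sum_{i=1}^Na_i(v_i+v_i'),\qquad d^\top y:=u+u'.
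\]
Finally, we set $X:=\R^2$ and
\[
	F(x,y):=2^{N+2}(u-u')+z_1+z_2.
\]

\emph{Step 2: the lower level solutions.}
Fix $x\in\dom\Gamma$ and $\vartheta\in(-1,1)$, and minimize $(\bar c+\vartheta d)^\top y$ over $\Gamma(x)$. We have $z_i\geq0$, $v_i\geq|u|-z_i$, $v_i'\geq|u'|-z_i$, and $W\geq2\bar a$. Hence the objective is nonnegative on $\Gamma(x)$, and a minimizer exists.

Suppose that $z_i>|p_i|$ at a feasible point. Decrease $z_i$ by a small $\varepsilon>0$, and increase $z_j$, $v_j$, and $v_j'$ by $2^{j-i}\varepsilon$ for all $j>i$. For such $j$, the number $p_j$ changes by $2^{j-i}\varepsilon$ in modulus, so the new point is feasible. The objective changes by
\[
	\varepsilon\Bigl(-W^{N+1-i}+\sum_{j>i}2^{j-i}\bigl(W^{N+1-j}+2a_j\bigr)\Bigr)
	\leq\varepsilon W^{N-i}\bigl(-W+2^N(1+2\bar a)\bigr)<0.
\]
Consequently, each minimizer satisfies
\begin{equation}\label{eq:tent}
	z_i=|2z_{i-1}-r|\qquad(i=1,\ldots,N),
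\end{equation}
which determines $z$ and $p$ as Lipschitz continuous functions of $x$. The minimizers are precisely the points where \eqref{eq:tent} holds, $v_i=|u-p_i|$, $v_i'=|u'-p_i|$, and both $u$ and $u'$ minimize
\[
	h_\vartheta(\xi):=\sum_{i=1}^Na_i|\xi-p_i|+\vartheta\xi.
\]
At $\xi\notin\{p_1,\ldots,p_N\}$, this convex piecewise affine function has the slope
\begin{equation}\label{eq:slope}
	\sum_{i=1}^N\sgn(\xi-p_i)\,a_i+\vartheta.
\end{equation}

\emph{Step 3: the instance is benign.}
Take $\vartheta=r$. For $r\neq0$, the slope \eqref{eq:slope} is not an integer. For $r=0$, we have $p_1=2t$ and $p_i=2^i|t|$ for $i\geq2$. Then $p_1\leq\dots\leq p_N$, and the slope is nonzero by \eqref{eq:prefix}. In both cases, $h_r$ has a unique minimizer $u(x)$. Hence $S(x)$ consists of a single point $y(x)$, at which $u=u'$.

By uniqueness, $u(x)$ is the smallest point at which the right derivative of $h_r$ is nonnegative, and also the smallest one at which it is positive. Since the $a_i$ are integers, this gives
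\[
	u(x)=\min\Bigl\{\max_{i\in T}p_i\,\Big|\,T\subset\{1,\ldots,N\},\ 2\sum_{i\in T}a_i\geq\bar a\Bigr\}
\]
for $0\leq r\leq1/2$, and the same formula with a strict inequality for $-1/2\leq r\leq0$. Therefore, $y(\cdot)$ is Lipschitz continuous on both closed halves of $\dom\Gamma$, and thus on $\dom\Gamma$.

On $\gph S$, we have $F=z_1+z_2=|2t-r|+|2z_1-r|$. This is nonnegative and vanishes only for $r=t=0$. As $y(0)=0$, the origin is the unique global minimizer.

\emph{Step 4: without a partition, UWSM holds.}
Now the sum in \eqref{eq:slope} is always a nonzero integer, so the sign of the slope does not depend on $\vartheta\in(-1,1)$. Hence $y(x)$ is the unique minimizer of $(\bar c+\vartheta d)^\top y$ on $\Gamma(x)$ for all these $\vartheta$. From $c(x)=\frac13\bar c+\frac23(\bar c+\frac{3r}2d)$ and $|3r/2|<1$, we infer
\[
	\psi(x,y)=c(x)^\top(y-y(x))\geq\tfrac13\,\bar c^\top(y-y(x))\qquad((x,y)\in\gph\Gamma).
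\]
The singleton $\{y(x)\}$ is the solution set of the system $By\leq-A(x)$, $\bar c^\top y\leq\bar c^\top y(x)$, whose coefficient matrix does not depend on $x$. By the error bound of \cite{Hof}, the right-hand side above is at least $\alpha\norm{y-y(x)}$ for some $\alpha>0$ independent of $(x,y)$.

\emph{Step 5: without a partition, CR holds.}
It is clear from \eqref{eq:constraints} that $\rank B=m$. We claim that $\bar c$ does not belong to the row space of any $B_J$ of rank less than $m$. Given this, CR follows. Indeed, families which do not contain $c(x)$ are constant. A family consisting of $c(x)$ and the rows of $B_J$ has rank $m$ for all $x$ if $\rank B_J=m$, and otherwise it has rank $\rank B_J+1$ for all $x$ near $0$.

To prove the claim, we may enlarge $J$ and assume $\rank B_J=m-1$. The rows of $B$ are integral and have Euclidean norm at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, the kernel of $B_J$ is spanned by an integer vector $\omega=(z,u,v,u',v')$ with $\norm\omega\leq3^{m-1}$. We have to show that $\bar c^\top\omega\neq0$. If $z\neq0$ and $i$ is the first index with $z_i\neq0$, then
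\[
	|\bar c^\top\omega|\geq W^{N+1-i}-3^{m-1}(N+2\bar a)W^{N-i}>0.
\]
Let $z=0$. No row of $B$ involves both blocks $(u,v)$ and $(u',v')$, so the vectors $(0,u,v,0,0)$ and $(0,0,0,u',v')$ lie in the kernel as well. The kernel is a line, so one of them vanishes, say the second. If for some $i$ neither of the two rows involving $v_i$ belongs to $J$, then the unit vector of the coordinate $v_i$ spans the kernel, and its product with $\bar c$ is $a_i\neq0$. Otherwise, there are signs $\sigma_i$ with $v_i=\sigma_iu$ for all $i$. Then $u\neq0$, and $\bar c^\top\omega=u\sum_i\sigma_ia_i\neq0$ because there is no partition.

\emph{Step 6: a partition yields (ii).}
Let $\sigma$ be a partition. Define
\[
	\zeta_N:=\tfrac12,\qquad\zeta_{i-1}:=\tfrac12(1-\sigma_i\zeta_i)\qquad(i=N,\ldots,1).
\]
If $\zeta_i\in[\eta,1-\eta]$ with $\eta>0$, then $\zeta_{i-1}\in[\eta/2,1-\eta/2]$. Hence $2^{-N}\leq\zeta_i\leq1$ for $i=1,\ldots,N$. Put $x^\circ:=(1,\zeta_0)$ and $\beta:=\min\{\zeta_i\,|\,\sigma_i=1\}$.

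For $x=rx^\circ$ with $r\in(0,1/2]$, recursion \eqref{eq:tent} gives $z_i=r\zeta_i$ and $p_i=-\sigma_ir\zeta_i$. On $(-r\beta,0)$, we have $\sgn(\xi-p_i)=\sigma_i$ for all $i$, so $h_r$ has slope $r$ there. To the left of $-r\beta$, its slope is at most $-2+r<0$. Thus $u(x)=-r\beta$.

Now modify $y(x)$ by setting $u':=0$ and $v_i':=|p_i|$. The resulting point belongs to $\Gamma(x)$ and has the form $ry^\circ$ with $y^\circ$ independent of $r$. At this point,
\[
	\psi=h_r(0)-h_r(-r\beta)=\beta r^2\leq r^2,
	\qquad
	F=-2^{N+2}\beta r+(\zeta_1+\zeta_2)r\leq-2r.
\]

\emph{Step 7: small coefficients.}
Only the linear forms $F$ and $\bar c^\top y$ have coefficients outside $\{0,\pm1,\pm2\}$. Write such a form as $2\ell+\ell_0$, where $\ell$ arises by halving all coefficients and rounding towards zero. Then $\ell_0$ has coefficients in $\{0,\pm1\}$. Extend the instance by $s=\ell$ and replace the form by $2s+\ell_0$. Next, treat the form $s-\ell$ in the two new constraints in the same way, and repeat until all coefficients are small. The term $rd^\top y$ is left unchanged.

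The number of extensions is $O(N\log W)$, which is polynomial in the input length, and $B$ stays constant. Both parts of Lemma~\ref{lem:extension} apply to each extension, so the instance stays benign and (i) persists. Statement (ii) persists because each $\ell$ is linear and the values of $F$ and $\psi$ are preserved.
\end{proof}

\begin{corollary}\label{cor:sandwich}
Consider benign affine instances with $n=2$, $X=\R^2$, constant $B$, and coefficients in $\{0,\pm1,\pm2\}$. Let $\mathcal P$ be any property such that, on these instances,
\[
	\textup{CR and UWSM}\ \Longrightarrow\ \mathcal P\ \Longrightarrow\ \textup{PC}.
\]
Then deciding $\mathcal P$ is coNP-hard on these instances.
\end{corollary}
\begin{proof}
The instance from Theorem~\ref{thm:gap} has property $\mathcal P$ if and only if there is no partition.
\end{proof}

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, a sufficient condition for partial calmness whose validity has polynomially checkable certificates must miss some problems which are covered by \cite[Theorem~4.6]{MMZ}.

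\begin{remark}\label{rem:scope}
The corollary applies to every condition in \eqref{eq:chain}. It also applies to the relaxed constant positive linear dependence condition for the system $\psi\leq0$, $g\leq0$ used in \cite{MM}. That condition follows from CR, and on benign instances it implies RRCQ by \cite[Theorem~3.3]{MM}.

By Theorem~\ref{thm:gap}(ii), the corollary remains true if PC is weakened to local exactness of the penalty $\psi^\gamma$ for some $\gamma\in(1/2,1]$. If we give up the bound on the coefficients and omit Step~7, it also remains true for lower level problems satisfying Slater's condition at $x=0$.
\end{remark}

Corollary~\ref{cor:sandwich} leaves room for a characterization of partial calmness by exponentially many simple tests. The next result addresses this possibility. Here, $n$ is not fixed and $B$ depends on $x$.

\begin{theorem}\label{thm:real_gap}
From integer quadratic forms $Q_1,\ldots,Q_k$ on $\R^n$, one can compute in polynomial time a benign affine instance which satisfies RRCQ if the forms have no nontrivial common real zero, and which violates PC otherwise.
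\end{theorem}
\begin{proof}
Put $\tau(x):=\Vert x\Vert_2^2$ and $h(x):=\tau(x)^3-\sum_jQ_j(x)^2$. We first consider the instance with $y=(u,w)\in\R^2$,
\[
	X:=\{x\,|\,2n\norm x\leq1\},\qquad F(x,y):=\tau(x)^3-2u,
\]
and
\[
	S(x):=\argmin_{u,w}\{w+\tau(x)u\,|\,w\geq0,\ w\geq-u,\ w\geq u-h(x)\}.
\]
Let $x\in X$, so that $0\leq\tau(x)\leq1/2$. If $h(x)\leq0$, the constraints amount to $w+h(x)/2\geq|u-h(x)/2|$, and the only solution is $(h(x)/2,-h(x)/2)$. If $h(x)>0$, then $\tau(x)>0$, and the only solution is $(0,0)$. Hence $S$ is single-valued and Lipschitz continuous on $X$. At feasible points of \eqref{eq:BPP}, we have $u\leq0$ and thus $F\geq\tau(x)^3$. So the instance is benign.

Suppose that the forms vanish at some $e$ with $\Vert e\Vert_2=1$. For small $\varepsilon>0$, take $x=\varepsilon e$ and $y=(\varepsilon^6,0)$. Then $h(x)=\varepsilon^6$, $y\in\Gamma(x)$, $F(x,y)=-\varepsilon^6$, and $\psi(x,y)=\varepsilon^8$. Thus PC fails.

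If there is no nontrivial common zero, the quartic form $\sum_jQ_j^2$ is positive definite, so $h\leq0$ near $0$. For such $x$ and arbitrary $y$, put $U:=u-h(x)/2$ and $V:=w+h(x)/2$. The last two constraints and the identity $\psi=V+\tau(x)U$ give
\[
	|U|\leq V+R(x,y),\qquad V\leq R(x,y)+|U|/2.
\]
Hence $|U|\leq4R(x,y)$ and $-R(x,y)\leq V\leq3R(x,y)$. This means $\dist(y,S(x))\leq4R(x,y)$, so RRCQ holds.

It remains to make the instance affine. We extend it by $s_j=x_ju$ for $j=1,\ldots,n$ and write the follower's objective as $w+\sum_jx_js_j$. Each monomial $x_{j_1}\cdots x_{j_l}$ of $h$ or $\tau^3$ is replaced by the last variable in a chain of extensions $s'_1=x_{j_1}$, $s'_i=x_{j_i}s'_{i-1}$, $i=2,\ldots,l$. There are $O(n^4)$ such monomials, and $l\leq6$. The resulting instance is affine, and Lemma~\ref{lem:extension}(a) completes the proof.
\end{proof}

Together with (F2), this yields the following.

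\begin{corollary}\label{cor:real_sandwich}
Let $\mathcal P$ be any property such that $\textup{RRCQ}\Longrightarrow\mathcal P\Longrightarrow\textup{PC}$ on benign affine instances. If $n$ is part of the input, deciding $\mathcal P$ is $\forall\R$-hard on these instances.
\end{corollary}

A condition which requires a polynomial-time test to succeed for each set of constraint indices belongs to coNP. Unless $\mathrm{NP}=\exists\R$, no such condition can therefore characterize PC, LUWSMC, or RRCQ.

We close this section with the case of one leader variable. The instances in the next theorem are not claimed to be benign.

\begin{theorem}\label{thm:scalar}
Each of the conditions CR, UWSM, RRCQ, and LUWSMC is coNP-hard to decide on affine instances with $n=1$. On affine instances with arbitrary $n$, deciding CR belongs to coNP.
\end{theorem}
\begin{proof}
By \eqref{eq:chain}, the instance from Theorem~\ref{thm:gap} satisfies CR if and only if there is no partition. Its matrix $\mathcal B(x)$ does not depend on $t$, so substituting $t=0$ proves hardness of CR for $n=1$. In general, CR fails if and only if some $\mathcal B(x)_J$ has a minor of order greater than $\rank\mathcal B(0)_J$ which is not the zero polynomial. Such a minor has degree at most $m$, so it is nonzero at some $x\in\{0,\ldots,m\}^n$. The pair $(J,x)$ certifies the failure of CR.

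For the other conditions, take a graph with vertices $1,\ldots,N$ and edge set $E\neq\varnothing$, and an integer $k\geq0$. The follower chooses $p_0,\ldots,p_N\in\R$, $w\in\R^E$, and $\eta\in\R$ so as to minimize $\eta$ subject to $-1\leq x\leq1$, $\eta\geq0$, and
\begin{gather*}
	0\leq p_i\leq p_0\quad(i=1,\ldots,N),\qquad
	w_{ij}\geq\pm x^2(p_i-p_j)\quad(ij\in E),\\
	\sum_{ij\in E}w_{ij}\leq kx^2p_0+\eta.
\end{gather*}
We set $X:=\R$ and $F:=0$. For $|x|\leq1$, we have $\varphi(x)=0$ and $0\in S(x)$. Extending by $s_i=xp_i$, $i=0,\ldots,N$, makes the instance affine. By Lemma~\ref{lem:extension}(a), it suffices to analyse the instance before these extensions.

Suppose that no cut has more than $k$ edges. Let $|x|\leq1$, let $y$ be arbitrary, and put $R:=R(x,y)$. Set $\tilde p_0:=\max\{p_0,0\}$, and let $\tilde p_i$ be the projection of $p_i$ onto $[0,\tilde p_0]$ for $i\geq1$. Then $|\eta|\leq R$, $|\tilde p_0-p_0|\leq2R$, and $|\tilde p_i-p_i|\leq R$. A convex function on a cube is maximal at a vertex, so $\sum_{ij\in E}|\tilde p_i-\tilde p_j|\leq k\tilde p_0$. Hence the system
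\[
	\tilde w_{ij}\geq x^2|\tilde p_i-\tilde p_j|\quad(ij\in E),\qquad\sum_{ij\in E}\tilde w_{ij}\leq kx^2\tilde p_0
\]
in $\tilde w$ is solvable. Its coefficient matrix is fixed, and $w$ violates it by at most $3R$. By \cite{Hof}, it has a solution with $\norm{\tilde w-w}\leq C'R$, where $C'$ depends only on $|E|$. Since $(\tilde p,\tilde w,0)\in S(x)$, both RRCQ and UWSM hold, and so does LUWSMC.

Now let $\chi\in\{0,1\}^N$ describe a cut with more than $k$ edges, and fix $\varepsilon>0$. For $0<|x|\leq1$, the point $y$ given by $p:=\varepsilon(1,\chi)$, $w_{ij}:=x^2|p_i-p_j|$, and $\eta:=\varepsilon x^2|E|$ belongs to $\Gamma(x)$. The $p$-part of every element of $S(x)$ lies in the closed set defined by $\sum_{ij\in E}|p_i-p_j|\leq kp_0$. This set is independent of $x$ and does not contain $\varepsilon(1,\chi)$. As $x\to0$, the distance $\dist(y,S(x))$ thus stays away from zero, while $\psi(x,y)=\eta\to0$. Since $\varepsilon$ can be arbitrarily small, LUWSMC fails, and so do RRCQ and UWSM. The assertion follows from (F1).
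\end{proof}

\section{The complexity of partial calmness}\label{sec:upper}

We now show that the bounds of Corollaries~\ref{cor:sandwich} and~\ref{cor:real_sandwich} are sharp. For an affine instance, $x\in\R^n$, and $\kappa>0$, consider the following linear system in $(y,\lambda)\in\R^m\times\R^q$:
\begin{equation}\label{eq:system}
	\begin{gathered}
		x\in X,\qquad\kappa\norm x\leq1,\qquad\kappa\norm y\leq1,\\
		A(x)+B(x)y\leq0,\qquad\lambda\geq0,\qquad c(x)+B(x)^\top\lambda=0,\\
		F(x,y)+\kappa\bigl(c(x)^\top y-A(x)^\top\lambda\bigr)<0.
	\end{gathered}
\end{equation}
We write it as $M(x,\kappa)\omega\leq b(x,\kappa)$ with $\omega=(y,\lambda)$, where the last inequality is strict. The conditions on $x$ alone correspond to zero rows of $M$. The entries of $M$ and $b$ are integer polynomials in $(x,\kappa)$ of degree at most two. Let $Z$ be the set of all $(x,\kappa)$ with $\kappa>0$ for which \eqref{eq:system} is solvable, and let $K$ be the projection of $Z$ onto the $\kappa$-axis.

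\begin{lemma}\label{lem:system}
For each affine instance, the following statements hold.
\begin{itemize}
\item[(a)] If $(x,\kappa)\in Z$ and $0<\kappa'\leq\kappa$, then $(x,\kappa')\in Z$.
\item[(b)] PC fails if and only if $K$ is unbounded, that is, $K=(0,\infty)$.
\item[(c)] Whether $(x,\kappa)\in Z$ depends only on the signs of the minors of $[M(x,\kappa)\,|\,b(x,\kappa)]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y\in\Gamma(x)$. By linear programming duality,
\[
	0\leq\psi(x,y)=\min_\lambda\{c(x)^\top y-A(x)^\top\lambda\,|\,\lambda\geq0,\ c(x)+B(x)^\top\lambda=0\},
\]
where the minimum of the empty set is $+\infty$. Thus $(x,\kappa)\in Z$ if and only if $x\in X$ and some $y\in\Gamma(x)$ satisfies $\norm{(x,y)}\leq1/\kappa$ and $F(x,y)+\kappa\psi(x,y)<0$. This proves (a) and (b).

By Motzkin's transposition theorem, \eqref{eq:system} is unsolvable if and only if the cone $\{\mu\geq0\,|\,M^\top\mu=0\}$ contains a vector with $b^\top\mu<0$, or one with $b^\top\mu=0$ whose last entry is positive. If so, some extreme ray of the cone has one of these two properties. The support of an extreme ray is a minimally dependent set of rows of $M$. By Cramer's rule, the entries of the dependence and the number $b^\top\mu$ are, up to a common factor and prescribed signs, minors of $[M\,|\,b]$. The minimally dependent sets are themselves determined by which minors vanish. This proves (c).
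\end{proof}

In the next proof, ``for all large $\kappa$'' is replaced by one explicit value. For $n=1$, this follows the idea of asymptotic linear programming from \cite{Jer}. In the general case, we use repeated squaring, as in \cite{BC}.

\begin{theorem}\label{thm:classification}
Deciding PC for affine instances is
\begin{itemize}
\item[(a)] possible in polynomial time for $n=1$,
\item[(b)] coNP-complete for each fixed $n\geq2$,
\item[(c)] $\forall\R$-complete if $n$ is part of the input.
\end{itemize}
The hardness statements hold already for benign instances.
\end{theorem}
\begin{proof}
Hardness follows from Corollaries~\ref{cor:sandwich} and~\ref{cor:real_sandwich}. For fixed $n>2$, we add leader variables which do not enter the data and are fixed to zero by $X$. It remains to prove the upper bounds.

(a) Let $\nu:=m+q+1$, and let the integer $\beta\geq1$ bound the sum of the moduli of the coefficients of each entry of $[M\,|\,b]$. Each minor has degree at most $2\nu$, and its coefficients have modulus at most $H:=\nu!\,\beta^\nu$. The numbers
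\[
	\kappa^*:=H+1,\qquad H':=(2\nu+1)H(\kappa^*)^{2\nu},\qquad\varepsilon:=1/(H'+1)
\]
have polynomial encoding length. We claim that PC fails if and only if $(\sigma\varepsilon,\kappa^*)\in Z$ for some $\sigma\in\{-1,0,1\}$. Each of these three conditions can be tested by solving one linear program.

Let $\pi$ be a minor which is not the zero polynomial, and write $\pi(x,\kappa)=\sum_{i\geq j}\pi_i(\kappa)x^i$ with $\pi_j\neq0$. By (F4), $\pi_j$ has no root in $[\kappa^*,\infty)$. The polynomial $\pi(\cdot,\kappa^*)$ is therefore nonzero, and its integer coefficients have modulus at most $H'$. Again by (F4), it has no root with $0<|x|\leq\varepsilon$. With the convention $0^0=1$, we obtain
\begin{equation}\label{eq:signs}
	\sgn\pi(x,\kappa)=(\sgn x)^j\sgn\pi_j(\kappa^*)
\end{equation}
for $\kappa=\kappa^*$ and $|x|\leq\varepsilon$. For each fixed $\kappa\geq\kappa^*$, equation \eqref{eq:signs} also holds if $|x|$ is sufficiently small.

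Suppose that $(\sigma\varepsilon,\kappa^*)\in Z$, and let $\kappa\geq\kappa^*$. By \eqref{eq:signs} and Lemma~\ref{lem:system}(c), we have $(\sigma\xi,\kappa)\in Z$ for small $\xi>0$. Hence $K$ is unbounded and PC fails. Conversely, if PC fails, there is $(x,\kappa)\in Z$ with $\kappa\geq\max\{\kappa^*,1/\varepsilon\}$. Then $|x|\leq\varepsilon$, and $(x,\kappa^*)\in Z$ by Lemma~\ref{lem:system}(a). Now \eqref{eq:signs} and Lemma~\ref{lem:system}(c) give $(\varepsilon\sgn x,\kappa^*)\in Z$.

(b) Let $(x,\kappa)\in Z$. The polyhedron described by the weak inequalities in \eqref{eq:system} contains no line, because $y$ is bounded and $\lambda\geq0$. By weak duality, the left-hand side of the strict inequality is bounded from below on it. Hence \eqref{eq:system} is solved by a vertex $M_J^{-1}b_J$, where $|J|=m+q$ and $\det M_J\neq0$. There are finitely many such sets $J$. By Lemma~\ref{lem:system}(b), PC thus fails if and only if the following sentence is true for some $J$: for each $\kappa'>0$, there are $\kappa>\kappa'$ and $x\in\R^n$ such that $\det M_J\neq0$ and $M_J^{-1}b_J$ solves \eqref{eq:system}.

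After multiplication by $(\det M_J)^2$, the inequalities in this sentence are polynomial in $(x,\kappa)$. Their degrees and coefficient lengths are polynomially bounded, and for fixed $n$ they can be computed in polynomial time by interpolation. The sentence has $n+2$ variables, so it can be decided in polynomial time by (F3). Hence $J$ is a certificate for the failure of PC.

(c) The set $K$ is defined by an existential formula with polynomials of degree at most three, whose length $L$ is polynomial in the input length. If $K$ is nonempty and bounded, then $\sup K$ is a root of one of the nonzero polynomials provided by (F3). By (F4), it is smaller than $2^{2^l}$, where $l:=\lceil L^C\rceil+1$. So PC fails if and only if $2^{2^l}\in K$. This is expressed by the existential sentence of polynomial length which asks for $\kappa_0,\ldots,\kappa_l$, $x$, $y$, and $\lambda$ satisfying $\kappa_0=2$, $\kappa_{i}=\kappa_{i-1}^2$ for $i=1,\ldots,l$, and \eqref{eq:system} with $\kappa=\kappa_l$.
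\end{proof}

\begin{remark}\label{rem:sharpness}
The choice $\mathcal P=\mathrm{PC}$ shows that Corollary~\ref{cor:sandwich} does not extend to $n=1$ unless $\mathrm P=\mathrm{NP}$, and that Corollary~\ref{cor:real_sandwich} does not extend to fixed $n$ unless $\mathrm{NP}=\exists\R$. The choice $\mathcal P=\mathrm{CR}$ and Theorem~\ref{thm:scalar} show that RRCQ cannot be replaced by CR in Corollary~\ref{cor:real_sandwich} unless $\mathrm{NP}=\exists\R$. Table~\ref{tab:summary} collects the results for the individual conditions.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
 & $n=1$ & fixed $n\geq2$ & $n$ part of the input\\
\hline
CR & coNP-complete & coNP-complete & coNP-complete\\
UWSM & coNP-hard & coNP-hard & coNP-hard\\
RRCQ, LUWSMC & coNP-hard & coNP-hard & $\forall\R$-hard\\
PC & polynomial & coNP-complete & $\forall\R$-complete\\
\hline
\end{tabular}
\caption{Complexity of the conditions from Definition~\ref{def:conditions} on affine instances with $n$ leader variables.}
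\label{tab:summary}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have established two limits to improving the constant rank criterion of \cite{MMZ}, both valid already for affine data. Unless $\mathrm P=\mathrm{NP}$, no sufficient condition for partial calmness which is at least as general can be checked in polynomial time, even for two leader variables. Unless $\mathrm{NP}=\exists\R$, partial calmness cannot be characterized by one polynomial-time test for each set of constraints when the number of leader variables is unrestricted. With a single leader variable and a linear upper level objective, partial calmness can be tested directly in polynomial time, whereas the sufficient conditions considered here are coNP-hard. These are worst-case statements, and they leave room for efficient criteria tailored to particular classes of lower level problems.

\end{document}
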